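\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{question}[thm]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the tail bound for learning the best linear estimator
for a linear inverse problem}
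\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear minimum mean squared error (LMMSE) estimator of a linear inverse
problem can be learned from parameter-data pairs by least squares. Holler proved
a tail bound for the resulting approximation error under sub-Gaussian
conditions. We give a short, self-contained proof of this bound with all of its
constants. The proof estimates a single exponential moment, in which the
nonlinearity of the conditional mean only raises the largest eigenvalue of the
variance proxy, and then applies Markov's inequality once. No tail inequality for
quadratic forms, no bound for the largest singular value, and no union bound over
the components of the parameter is needed. As a by-product, one factor disappears
from the error bound, and the dimension of the parameter disappears from the
failure probability.
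\end{abstract}

\noindent 2020 Mathematics Subject Classification.\quad 62J05, 62H12, 60E15

\section{Introduction}
Consider the task of estimating a parameter $X$ in $\R^N$ from the data
\[
Y = AX+Z
\]
in $\R^M$, where $A$ is a matrix and where $X$ and the noise $Z$ are independent
centered random vectors. Among the linear estimators $Y\mapsto\Theta^\top Y$, the
LMMSE estimator $\Theta_*$ has the least mean squared error. When $A$ and the
covariance matrices are not known, $\Theta_*$ can be replaced by the least squares
fit $\hat\Theta$ to $n$ independent copies of $(X,Y)$. This increases the mean
squared error by the \emph{approximation error}
\[
\Delta \coloneqq \Ex_Y\big[\|\hat\Theta^\top Y-\Theta_*^\top Y\|_2^2\big].
\]
The expectation is over new data $Y$, so $\Delta$ is a function of the samples.

\begin{question}[Tail bounds for the mean squared error]\label{quest}
Let $\varepsilon>0$ and $0<\delta<1$. For which $n$ is $\Delta$, with probability
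at least $1-\delta$, at most $\varepsilon$ times the mean squared error of
$\Theta_*$?
\end{question}

\subsection{The sub-Gaussian model}
The main theorem of Holler \cite[Theorem~5.14]{holler} addresses this question by
a bound of the form $\Delta\le\varepsilon_{\mathrm{err}}+\varepsilon_{\mathrm{bias}}$.
The first term accounts for the fluctuation of $X$ around $\Ex[X\mid Y]$, and the
second for the nonlinearity of $\Ex[X\mid Y]$. We restate this theorem and prove
it as Corollary~\ref{cor:holler}.

The proof in \cite{holler} starts from the tail inequality of Hsu, Kakade, and
Zhang \cite{hkz-tail} for noncentral quadratic forms. Two different vectorizations
adapt that inequality to sums of vectors and to matrices
\cite[Lemmas~5.5 and~5.8]{holler}. The matrix version and several trace identities
give a conditional tail bound with a random threshold
\cite[Lemma~5.10 and Proposition~5.11]{holler}. The threshold is then controlled
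by both extreme singular values of the whitened data matrix and by $N$ further
tail bounds.

\subsection{The simplified argument}
We avoid these steps by passing to probabilities only at the very end. When the
whitened data matrix is well conditioned, $\Delta$ is bounded by a multiple of the
approximation error $Q$ at the sample points. A Gaussian integral bounds the
conditional exponential moment of $Q$ by another exponential of a squared norm,
and the same integral bounds the expectation of the latter. The two normalizing
factors telescope. What remains is the moment generating function of a weighted
sum of independent $\chi^2_M$ variables with the weights
\[
\lambda_1+\beta,\ \lambda_2,\ \dots,\ \lambda_N;
\]
see \eqref{eq:mgf}. Here, $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of the
conditional variance proxy of $X$, and the number $\beta$ measures the
nonlinearity. One application of Markov's inequality therefore produces both terms
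of the bound.

\subsection{Related work}
The only earlier proof of Corollary~\ref{cor:holler} that we know of is the one in
\cite{holler}. For scalar responses and under other hypotheses, tail bounds for
least squares with random design are given in \cite{hkz-ridge,oliveira} and, for
the uniform norm, in \cite{maran}. In \cite{hkz-ridge,maran}, noise and
misspecification are estimated separately. The comparison of $\Delta$ with $Q$ is
standard; see, e.g., \cite{hkz-ridge}.

Our two lemmas are known, and we include their short proofs.
Lemma~\ref{lem:gauss} belongs to the method of mixtures
\cite[Theorem~14.7]{pena}, \cite{abbasi}. It is the matrix form of
\cite[Lemma~1]{simpson}, which Simpson, Baumg\"artner, K\"ohler, and Diehl use to
treat a deterministic regularization bias without the triangle inequality.
Linearizing a square by a Gaussian integral is also the idea behind
\cite{hkz-tail}. The inequality in Lemma~\ref{lem:cosh} is used without proof in
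\cite[Lemma~5.6]{holler}, where the idea is attributed to Milz, and
\eqref{eq:product} below repeats that use. The passage from \eqref{eq:mgf} to a
tail bound is the computation of Laurent and Massart \cite[Lemma~1]{laurent}. The
contribution of this note is the joint estimate \eqref{eq:mgf} and the shorter
route that it opens.

\subsection{Outline}
Section~\ref{sec:prelim} lists the hypotheses, and Section~\ref{sec:lsq} reduces
$\Delta$ to $Q$. Sections~\ref{sec:subg} and~\ref{sec:main} contain the proof. Two
supplements follow: Section~\ref{sec:cons} answers Question~\ref{quest}, and
Section~\ref{sec:c} supplies a value for the absolute constant that appears in the
statement of Holler's theorem.

\section{Preliminaries}\label{sec:prelim}
As in \cite{holler}, $X$ and $Z$ are square integrable and have invertible
covariance matrices. In particular, $C_{YY}\coloneqq\Ex[YY^\top]$ is invertible, and
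we can define the whitened data $\zeta\coloneqq C_{YY}^{-1/2}Y$. We write
$\|\cdot\|_2$ for the Euclidean and the spectral norm,
$\langle G,H\rangle\coloneqq\tr(G^\top H)$ and $\|\cdot\|_F$ for the Frobenius inner
product and norm, and $\succeq$ for the Loewner order.

\subsection{The linear minimum mean squared error estimator}
Let $\Theta_*\coloneqq C_{YY}^{-1}\Ex[YX^\top]$, $E\coloneqq X-\Theta_*^\top Y$, and
$C_{EE}\coloneqq\Ex[EE^\top]$. Then $\Ex[YE^\top]=0$, and so
\[
\Ex\big[\|\Theta^\top Y-X\|_2^2\big]
=\tr(C_{EE})+\|C_{YY}^{1/2}(\Theta-\Theta_*)\|_F^2
\quad\text{for all }\Theta\in\R^{M\times N}.
\]
Thus $\Theta_*$ is the LMMSE estimator, its mean squared error is $\tr(C_{EE})$, and
$\Delta=\|C_{YY}^{1/2}(\hat\Theta-\Theta_*)\|_F^2$.

\subsection{The estimation error}
We put $b(Y)\coloneqq\Ex[E\mid Y]=\Ex[X\mid Y]-\Theta_*^\top Y$. By the tower property,
\begin{equation}\label{eq:orth}
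\Ex[\zeta\,b(Y)^\top]=C_{YY}^{-1/2}\,\Ex[YE^\top]=0.
\end{equation}
The hypotheses of \cite[Theorem~5.14]{holler} are the following.

\begin{assum}\label{ass}
There are a symmetric positive-definite $C\in\R^{N\times N}$, a vector
$\mu\in\R^N$, and a number $\rho>0$ such that
\begin{enumerate}[label=\roman*)]
\item\label{a:noise} almost surely,
$\Ex[\exp(\alpha^\top(E-b(Y)))\mid Y]\le\exp(\alpha^\top C\alpha/2)$ for all
$\alpha\in\R^N$,
\item\label{a:bias} almost surely, $|b_j(Y)|\le\mu_j$ for $1\le j\le N$,
\item\label{a:design} $\Ex[\exp(h^\top\zeta)]\le\exp(\rho^2\|h\|_2^2/2)$ for all
$h\in\R^M$.
\end{enumerate}
\end{assum}

In \cite{holler}, condition \ref{a:bias} is printed as $|(E\mid Y)_j|\le\mu_j$, and
the text after the theorem gives it the meaning above. The literal reading
$|E_j|\le\mu_j$ implies \ref{a:bias}, so it is covered as well.

\section{The least squares problem}\label{sec:lsq}
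Let $(X_i,Y_i,E_i,\zeta_i)$, $1\le i\le n$, be independent copies of
$(X,Y,E,\zeta)$. We denote by $\bX$, $\bY$, $\bE$, $\bZ$, and $\bB$ the matrices
whose $i$th rows are $X_i^\top$, $Y_i^\top$, $E_i^\top$, $\zeta_i^\top$, and
$b(Y_i)^\top$. (Following \cite{holler}, $\bZ=\bY C_{YY}^{-1/2}$ contains the whitened
data, not the noise.) The estimator $\hat\Theta$ minimizes $\|\bY\Theta-\bX\|_F$.
For $a>0$, consider the event
\[
\Omega_a\coloneqq\{\bZ^\top\bZ\succeq a^2\id\},
\]
which depends only on $\bY$. On $\Omega_a$, the minimizer is unique and satisfies
$\hat\Theta-\Theta_*=(\bY^\top\bY)^{-1}\bY^\top\bE$, and the matrix
$\bU\coloneqq\bZ(\bZ^\top\bZ)^{-1/2}$ has orthonormal columns. Consequently, on
$\Omega_a$,
\begin{equation}\label{eq:reduction}
\Delta=\|(\bZ^\top\bZ)^{-1/2}\,\bU^\top\bE\|_F^2\le Q/a^2,
\quad\text{where } Q\coloneqq\|\bU^\top\bE\|_F^2.
\end{equation}

\section{Tail bounds for the mean squared error}

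\subsection{Sub-Gaussian random matrices}\label{sec:subg}

\begin{defn}[Center and proxy]
A random matrix $V$ in $\R^{M\times k}$ has \emph{center} $B\in\R^{M\times k}$ and
\emph{proxy} $S$, a symmetric positive-semidefinite $k\times k$ matrix, if
\begin{equation}\label{eq:proxy}
\Ex\big[e^{\langle H,V\rangle}\big]\le e^{\langle H,B\rangle+\langle H,HS\rangle/2}
\quad\text{for all }H\in\R^{M\times k}.
\end{equation}
\end{defn}

\begin{lem}[Exponential moments of squares]\label{lem:gauss}
For symmetric positive-definite $K\in\R^{k\times k}$, let
$\Phi_K(V)\coloneqq(\det K)^{-M/2}\exp(\langle V,VK^{-1}\rangle/2)$. If $V$ has center
$B$ and proxy $S$, then
\[
\Ex[\Phi_{K+S}(V)]\le\Phi_K(B).
\]
\end{lem}
\begin{proof}
The Gaussian integral, evaluated row by row, gives
\[
\Phi_{K+S}(V)=(2\pi)^{-Mk/2}\int_{\R^{M\times k}}
e^{\langle H,V\rangle-\langle H,H(K+S)\rangle/2}\,dH.
\]
Take the expectation under the integral sign (Tonelli) and insert
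\eqref{eq:proxy}. The matrix $S$ cancels, and the integral for $\Phi_K(B)$ remains.
\end{proof}

\begin{lem}[A scalar inequality]\label{lem:cosh}
For all $x\in\R$, we have $e^x\le x+\cosh(\sqrt{3/2}\,x)$.
\end{lem}
\begin{proof}
Let $p_l\coloneqq x^l/l!$. For $l\ge1$, we have
$p_{2l+1}^2=\frac{2l+2}{2l+1}\,p_{2l}\,p_{2l+2}\le\frac43\,p_{2l}\,p_{2l+2}$, so the
AM--GM inequality gives $p_{2l+1}\le\frac12p_{2l}+\frac23p_{2l+2}$. Since
$\frac{13}{6}\le\frac94$, summation yields
\[
e^x-x\le1+\tfrac32\,p_2+\tfrac{13}{6}\sum_{l\ge2}p_{2l}
\le\sum_{l\ge0}\big(\tfrac32\big)^lp_{2l}=\cosh(\sqrt{3/2}\,x).\qedhere
\]
\end{proof}

\subsection{Main results}\label{sec:main}

\begin{thm}[Tail bound for the approximation error]\label{thm:main}
Let Assumption~\ref{ass} hold, let $a>0$ and $u\ge0$, and put
$\beta\coloneqq\frac32\rho^2\|\mu\|_2^2\,n/a^2$. With probability at least
$\Prob(\Omega_a)-e^{-u}$, the least squares estimator is unique and
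\begin{equation}\label{eq:main}
a^2\Delta\le M\tr(C)+2\sqrt{M\tr(C^2)u}+2\|C\|_2u+\beta\big(M+2\sqrt{Mu}+2u\big).
\end{equation}
\end{thm}

\begin{proof}
We may assume that $u>0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of
$C$ and let $d\coloneqq(\lambda_1+\beta,\lambda_2,\dots,\lambda_N)$. We claim that, for
$r>0$ and $R\coloneqq d_1+r$,
\begin{equation}\label{eq:mgf}
\Ex\big[\mathbf 1_{\Omega_a}\,e^{Q/(2R)}\big]\le\prod_{j=1}^N(1-d_j/R)^{-M/2}.
\end{equation}

\paragraph{Expectation given $\bY$:}
Condition on $\bY$ and suppose that $\Omega_a$ occurs. The rows of $\bE$ are
conditionally independent. Applying \ref{a:noise} with $\alpha^\top$ equal to each
row of $\bU H$ and using $\bU^\top\bU=\id$, we see that $\bU^\top\bE$ has center
$\bU^\top\bB$ and proxy $C$. Since $\|\bU^\top\bB\|_F\le\|\bZ^\top\bB\|_F/a$,
Lemma~\ref{lem:gauss} with $K=R\,\id-C\succeq(r+\beta)\id$ gives
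\begin{equation}\label{eq:first}
\Ex\big[e^{Q/(2R)}\mid\bY\big]\le
\exp\Big(\frac{\|\bZ^\top\bB\|_F^2}{2a^2(r+\beta)}\Big)
\prod_{j=1}^N(1-\lambda_j/R)^{-M/2}.
\end{equation}

\paragraph{Expectation over $\bY$:}
Suppose that $\mu\ne0$. The columns of $\bB$ with $\mu_j=0$ vanish, so we have the
convex combination
\[
\frac{\|\bZ^\top\bB\|_F^2}{a^2}=\sum_{j:\,\mu_j>0}\frac{\mu_j^2}{\|\mu\|_2^2}\,\|T_j\|_2^2,
\quad\text{where }
T_j\coloneqq\frac{\|\mu\|_2}{a}\sum_{i=1}^n\frac{b_j(Y_i)}{\mu_j}\,\zeta_i.
\]
For $w\coloneqq b_j(Y)/\mu_j$ and all $h\in\R^M$,
\begin{equation}\label{eq:product}
\Ex\big[e^{w\,h^\top\zeta}\big]\le\Ex\big[\cosh(\sqrt{3/2}\,h^\top\zeta)\big]
\le e^{3\rho^2\|h\|_2^2/4}.
\end{equation}
The first inequality combines Lemma~\ref{lem:cosh} with $\Ex[w\zeta]=0$ and
$|w|\le1$, which hold by \eqref{eq:orth} and \ref{a:bias}. The second is
\ref{a:design}. As the samples are independent, $T_j\in\R^{M\times1}$ therefore has
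center $0$ and proxy $\beta$. The convexity of $\exp$ and Lemma~\ref{lem:gauss} with
$K=r$ give
\begin{equation}\label{eq:second}
\Ex\Big[\exp\Big(\frac{\|\bZ^\top\bB\|_F^2}{2a^2(r+\beta)}\Big)\Big]
\le\max_{j:\,\mu_j>0}\Ex\Big[\exp\Big(\frac{\|T_j\|_2^2}{2(r+\beta)}\Big)\Big]
\le\Big(\frac{r}{r+\beta}\Big)^{-M/2}.
\end{equation}
If $\mu=0$, the two outer expressions in \eqref{eq:second} are both equal to $1$. In
either case, \eqref{eq:mgf} follows from \eqref{eq:first}, because
\[
\Big(1-\frac{\lambda_1}{R}\Big)\frac{r}{r+\beta}
=\frac{r+\beta}{R}\cdot\frac{r}{r+\beta}=1-\frac{d_1}{R}.
\]

\paragraph{Markov's inequality:}
By \eqref{eq:mgf}, on $\Omega_a$ and outside an event of probability at most
$e^{-u}$,
\[
Q\le2Ru-MR\sum_{j=1}^N\ln(1-d_j/R)
\le2d_1u+2ru+M\sum_{j=1}^Nd_j+\frac{M\|d\|_2^2}{2r}.
\]
The second inequality uses $-\ln(1-x)\le x+x^2/(2(1-x))$ for $0\le x<1$, which is
read off the power series, and $R-d_j\ge r$. For $r=\frac12\|d\|_2\sqrt{M/u}$, the
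bound becomes
\[
Q\le M\sum_{j=1}^Nd_j+2\|d\|_2\sqrt{Mu}+2d_1u.
\]
Finally, $\sum_jd_j=\tr(C)+\beta$, $\|d\|_2\le\sqrt{\tr(C^2)}+\beta$, and
$d_1=\|C\|_2+\beta$. In view of \eqref{eq:reduction}, this is \eqref{eq:main}.
\end{proof}

Holler's theorem is formulated in terms of the numbers
\[
a_\pm\coloneqq\sqrt n\pm c\rho^2\big(\sqrt M+\sqrt t\big).
\]
There, $c>0$ is by definition an absolute constant for which all singular values of
$\bZ$ lie in $[a_-,a_+]$ with probability at least $1-2e^{-t}$, as provided by
\cite[Theorem~4.6.1]{vershynin}. We allow every $c>0$ with the weaker property that
\begin{equation}\label{eq:c}
\Prob(\Omega_{a_-})\ge1-2e^{-t}\quad\text{for all $t\ge0$ with $a_->0$}.
\end{equation}
In particular, the constant does not have to be enlarged, and values that are valid
only for a special model may be used.

\begin{cor}[{Holler \cite[Theorem~5.14]{holler}}]\label{cor:holler}
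Let Assumption~\ref{ass} hold, let $c$ be as in \eqref{eq:c}, and let $s,t\ge0$ with
$a_->0$. With probability at least $1-3e^{-t}-Ne^{-s}$, we have
$\Delta\le\varepsilon_{\mathrm{err}}+\varepsilon_{\mathrm{bias}}$, where
\begin{align*}
\varepsilon_{\mathrm{err}}&\coloneqq
\frac{M\tr(C)+2\sqrt{M\tr(C^2)t}+2\|C\|_2t}{a_-^2},\\
\varepsilon_{\mathrm{bias}}&\coloneqq
\frac{\frac32\rho^2\|\mu\|_2^2\,n\,\big(M+2\sqrt{Ms}+2s\big)}{a_-^4}
\left(1+\frac{2\sqrt t\,\|C\|_2}{\sqrt{M\tr(C^2)}}\Big(\frac{a_+}{a_-}\Big)^2\right).
\end{align*}
\end{cor}
\begin{proof}
Take $a=a_-$ and $u=\min\{s,t\}$ in Theorem~\ref{thm:main}. Every term in
\eqref{eq:main} is nondecreasing in $u$, the last factor of
$\varepsilon_{\mathrm{bias}}$ is at least $1$, and the failure probability is at most
$2e^{-t}+e^{-u}\le3e^{-t}+e^{-s}$.
\end{proof}

\subsection{Consequences of Theorem~\ref{thm:main}}\label{sec:cons}
The preceding proof shows that Corollary~\ref{cor:holler} remains true if the last
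factor of $\varepsilon_{\mathrm{bias}}$ is deleted and $Ne^{-s}$ is replaced by
$e^{-s}$. This makes it easy to solve for $n$, which is done in \cite{holler} only
for $b=0$.

\begin{prop}[Answer to Question~\ref{quest}]
Let Assumption~\ref{ass} hold and let $c$ be as in \eqref{eq:c}. Put
$t\coloneqq\ln(3/\delta)$ and
$\kappa\coloneqq(\tr(C)+\frac32\rho^2\|\mu\|_2^2)(M+2\sqrt{Mt}+2t)$. If
\[
n\ge\left(\sqrt{\frac{\kappa}{\varepsilon\tr(C_{EE})}}
+2c\rho^2\big(\sqrt M+\sqrt t\big)\right)^2,
\]
then $\Delta\le\varepsilon\tr(C_{EE})$ with probability at least $1-\delta$.
\end{prop}
\begin{proof}
Let $\eta\coloneqq c\rho^2(\sqrt M+\sqrt t)$, and take $a=\sqrt n-\eta$ and $u=t$ in
Theorem~\ref{thm:main}. Since $\|C\|_2\le\sqrt{\tr(C^2)}\le\tr(C)$ and
$\sqrt n(\sqrt n-2\eta)\le a^2\le n$, we obtain
$\Delta\le\kappa n/a^4\le\kappa/(\sqrt n-2\eta)^2\le\varepsilon\tr(C_{EE})$ with
probability at least $1-3e^{-t}$.
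\end{proof}

\subsection{The absolute constant}\label{sec:c}
Holler's statement presupposes that a constant $c$ exists. So that nothing in this
note rests on a citation, we recall the textbook net argument
\cite[proof of Theorem~4.6.1]{vershynin}.

\begin{prop}[An admissible value]
Under Assumption~\ref{ass}~\ref{a:design}, property \eqref{eq:c} holds with $c=17$.
\end{prop}
\begin{proof}
Let $\eta\coloneqq17\rho^2(\sqrt M+\sqrt t)<\sqrt n$, let $v$ be a unit vector, and put
$\xi\coloneqq v^\top\zeta$. Then $\Ex[\xi^2]=1$, and expanding \ref{a:design} at $h=0$
shows that $\rho\ge1$. Lemma~\ref{lem:gauss} for $1\times1$ matrices and $K=S=\rho^2$
gives $\Ex[e^{\xi^2/(4\rho^2)}]\le\sqrt2$. For $|\theta|\le1/(4\rho^2)$, a comparison of
the terms of order at least two in the power series yields
\[
\Ex\big[e^{\theta\xi^2}\big]\le1+\theta+(4\rho^2\theta)^2(\sqrt2-1)
\le e^{\theta+8\rho^4\theta^2}.
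\]
By Chernoff's bound with $\theta=\pm\eta/(32\rho^4\sqrt n)$, and since
$17^2/128>\ln9$,
\[
\Prob\big(|v^\top(\bZ^\top\bZ-n\id)v|>\eta\sqrt n/2\big)
\le2e^{-\eta^2/(128\rho^4)}\le2\cdot9^{-M}e^{-t}.
\]
A maximal $1/4$-separated subset $\mathcal N$ of the unit sphere has at most $9^M$
points, by a comparison of volumes, and every symmetric $G$ satisfies
$\|G\|_2\le\max_{v\in\mathcal N}|v^\top Gv|+\|G\|_2/2$. Hence
$\|\bZ^\top\bZ-n\id\|_2\le\eta\sqrt n$ with probability at least $1-2e^{-t}$, and then
$\bZ^\top\bZ\succeq(n-\eta\sqrt n)\id\succeq(\sqrt n-\eta)^2\id$.
\end{proof}

\end{document}
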